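# Necessary norm conditions for generalized SOR-like iteration methods for absolute value equations associated with circular cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The known convergence conditions for generalized SOR-like iterations for $Ax+B|x|=b$ over circular cones require $\|A^{-1}B\|<1$. We ask how far such conditions are from being necessary. For one circular cone of dimension $n\ge3$ and half-aperture $\theta$, we prove two converse theorems with constants independent of $n$. If the iteration, with any splitting $A=M-N$ and any parameter $\omega$, contracts the error in some fixed norm for all $b$, then $\|A^{-1}B\|<1+2\max\{\tan^2\theta,\cot^2\theta\}$, and this constant is sharp. If all solutions are merely stable, then $\omega^2\|M^{-1}B\|$ is bounded in terms of $\theta$, $\omega$ and $\|M^{-1}N\|$. The first theorem has a block version for products of such cones. Neither theorem holds for the componentwise absolute value. We also show that a suitable splitting can converge globally, without contracting in any norm, when $\|A^{-1}B\|$ is arbitrarily large.

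**Keywords** Circular cone, absolute value equation, matrix splitting, necessary condition, spectral norm.

**MSC(2010)** 65F10, 65H10, 15A60.

## 1. Introduction

Consider the absolute value equation associated with circular cones (CCAVE)
$$Ax+B|x|=b, \tag{1.1}$$
where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value is $|x|=2x_+-x$, where $x_+$ is the projection of $x$ onto $\mathcal L=\mathcal L^{n_1}_{\theta_1}\times\cdots\times\mathcal L^{n_r}_{\theta_r}$, and
$$\mathcal L^m_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\tan\theta\},\qquad 0<\theta<\pi/2 .$$
The choice $\theta_i=\pi/4$ gives second-order cones. The choice $n_i=1$ gives the standard absolute value equation (AVE), which is surveyed in [4].

Generalized Newton methods for second-order and circular cones were given in [5, 12], and a Newton-based splitting method in [17]. Yang and Yuan [16] characterized global unique solvability of the second-order cone complementarity problem, and Miao and Chen [11] studied unique solvability of the corresponding absolute value equation.

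Ke and Ma [6] introduced the SOR-like iteration for AVE. Lin [10] extended it to (1.1), with an arbitrary splitting $A=M-N$ and a parameter $\omega$. Both convergence conditions in [10] force $\|M^{-1}N\|+\|M^{-1}\|\|B\|<1$, and hence $\|A^{-1}B\|<1$. Lin observed convergence outside those conditions and asked for a more precise one.

In this paper, we ask the converse question: *once the cone is fixed, does convergence force any bound on these norms?* For AVE it does not. If $A=I$ and $B$ is strictly triangular, the iteration with $M=A$ and $\omega=1$ is a contraction in a weighted norm, however large $B$ is. Accordingly, the converse estimates of Rump [14] for that setting concern cycle products of entries.

For a single circular cone of dimension $n\ge3$, the answer is different. Put
$$\kappa(\theta)=1+2\max\{\tan^2\theta,\cot^2\theta\}. \tag{1.2}$$
With the terms made precise in Section 3, we prove the following.

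1. If the method is contractive for some splitting, parameter and norm, then $\|A^{-1}B\|<\kappa(\theta)$. The constant is best possible for every $\theta$ and every $n\ge3$ (Theorems 3.1 and 4.1). It equals $3$ for the second-order cone.
2. If the method is only stable, then
$$\omega^2\|M^{-1}B\|\le\frac{600}{\sin2\theta}\max\{1,\ 2|1-\omega|+\omega\|M^{-1}N\|\}$$
(Theorem 3.2). The order $1/\sin2\theta$ is optimal; the number $600$ is not optimized.
3. Global linear convergence with a general splitting gives no bound on $\|A^{-1}B\|$ (Theorem 4.2). In particular, unique solvability gives none.

To our knowledge, these are the first converses to the spectral norm conditions for conic absolute value equations.

Section 2 collects the tools and proves two auxiliary results. Section 3 contains the converse theorems, Section 4 the examples, and Section 5 some remarks.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $e=(1,0,\dots,0)^{\mathrm T}$. For symmetric matrices, $\succeq$ is the semidefinite order. For a real function $\phi$ of a unit vector $\xi$, we write $\operatorname{osc}\phi=\max\phi-\min\phi$.

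## 2. Preliminaries

We begin with one cone $\mathcal L^n_\theta$, $n\ge3$, and write $\sigma=\sin^2\theta$, $\tau=\cos^2\theta$. For a unit vector $\xi\in\mathbb R^{n-1}$, define the orthonormal vectors
$$u=u(\xi)=(\cos\theta,\ \sin\theta\,\xi),\qquad v=v(\xi)=(\sin\theta,\ -\cos\theta\,\xi).$$
By the spectral decomposition of Zhou and Chen [18], $|x|=x$ on $\mathcal L^n_\theta$ and $|x|=-x$ on its polar cone $-\mathcal L^n_{\pi/2-\theta}$. In the remaining open region, with $\xi=x_2/\|x_2\|$,
$$|x|=(x_1\cos2\theta+\|x_2\|\sin2\theta,\ s\,x_2),\qquad s=\frac{x_1\sin2\theta}{\|x_2\|}-\cos2\theta\in(-1,1). \tag{2.1}$$
Every pair $(\xi,s)$ with $|s|<1$ occurs. Let $Q$ be the $n\times2$ matrix with columns $e$ and $(0,\xi)$. The Jacobian of (2.1) is
$$V(\xi,s)=uu^{\mathrm T}-vv^{\mathrm T}+s(I-QQ^{\mathrm T})=sI+Q(\Gamma-sI_2)Q^{\mathrm T},\qquad \Gamma=\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}. \tag{2.2}$$
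In particular, $V(\xi,1)=I-2vv^{\mathrm T}$ and $V(\xi,-1)=2uu^{\mathrm T}-I$. Define
$$\mathcal V_\theta=\{I,-I\}\cup\{V(\xi,s):\|\xi\|=1,\ |s|\le1\},\qquad \mathcal S_\theta=\operatorname{conv}\mathcal V_\theta .$$
Replacing $(\theta,\xi,s)$ by $(\pi/2-\theta,-\xi,-s)$ changes the sign of (2.2). Hence
$$\mathcal V_{\pi/2-\theta}=-\mathcal V_\theta. \tag{2.3}$$

For a product of cones, $\mathcal V$ and $\mathcal S=\operatorname{conv}\mathcal V$ denote the corresponding sets of block diagonal matrices. Thus $\mathcal V$ is the closure of the set of Jacobians of $|\cdot|$ at its smooth points, and $\|S\|\le1$ on $\mathcal S$. By the mean value theorem [2, Proposition 2.6.5], for all $x,x'$,
$$|x|-|x'|=S(x-x')\quad\text{for some }S\in\mathcal S. \tag{2.4}$$

We need three known results.

**Lemma 2.1.** [13] *Let $H,J$ be real symmetric, with $J$ indefinite. If $x^{\mathrm T}Hx\ge0$ whenever $x^{\mathrm T}Jx=0$, then $H\succeq\lambda J$ for some $\lambda\in\mathbb R$.*

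**Lemma 2.2.** [14] *Let $G=(g_{ij})$ be a real square matrix and let $i_1,\dots,i_k$ be distinct indices. For some diagonal matrix $\Sigma$ with diagonal entries $\pm1$, the matrix $\Sigma G$ has a real eigenvalue of modulus at least $|g_{i_1i_2}\cdots g_{i_ki_1}|^{1/k}/(3+2\sqrt2)$.*

**Lemma 2.3.** [3, Theorem 5.1.5] *If a map is $C^2$ near a Lyapunov stable fixed point, then its Jacobian there has spectral radius at most $1$.*

The next property of circular cones is the source of the constant (1.2).

**Proposition 2.1.** *For $n\ge3$,*
$$\min_{\|z\|=\|w\|=1}\ \max_{V\in\mathcal V_\theta}w^{\mathrm T}Vz=\frac1{\kappa(\theta)}. \tag{2.5}$$
*Consequently, whenever $\kappa(\theta)\|y\|\le\|x\|$, there is an $S\in\mathcal S_\theta$ with $Sx=y$.*

**Proof.** Let $H=(h_{ij})$ be symmetric with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and let $0<\alpha<1$. We claim that
$$\mu:=\min\{x^{\mathrm T}Hx:\|x\|=1,\ x_1^2=\alpha\}\le\max\{\alpha\lambda_1+(1-\alpha)\lambda_2,\ \alpha h_{11}+(1-\alpha)\lambda_1\}. \tag{2.6}$$
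Lemma 2.1, applied to $H-\mu I$ and $ee^{\mathrm T}-\alpha I$, gives
$$H\succeq pI+\lambda ee^{\mathrm T}\quad\text{with}\quad\mu=\alpha(p+\lambda)+(1-\alpha)p .$$
If $\lambda\le0$, monotonicity of eigenvalues gives $p+\lambda\le\lambda_1$ and $p\le\lambda_2$. If $\lambda>0$, then $p\le\lambda_1$ and $p+\lambda\le h_{11}$. This proves (2.6).

Now fix unit vectors $z,w$. Let $\gamma$ be the maximum in (2.5), and put $c=w^{\mathrm T}z$ and $H=wz^{\mathrm T}+zw^{\mathrm T}$. The eigenvalues of $H$ are $c-1$, $c+1$ and $n-2\ge1$ zeros. The choices $V=\pm I$ and $V=V(\xi,\pm1)$ give
$$|c|\le\gamma,\qquad v^{\mathrm T}Hv\ge c-\gamma,\qquad -u^{\mathrm T}Hu\ge-c-\gamma\quad\text{for all }\xi .$$
Applying (2.6) to $H$ with $\alpha=\sigma$, we obtain
$$\gamma\ge\sigma+\tau c\qquad\text{or}\qquad\gamma\ge\tau+\sigma c-\sigma h_{11}. \tag{2.7}$$
Applying it to $-H$ with $\alpha=\tau$, we obtain
$$\gamma\ge\tau-\sigma c\qquad\text{or}\qquad\gamma\ge\sigma-\tau c+\tau h_{11}. \tag{2.8}$$
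Since $|c|\le\gamma$, the first alternative in (2.7) gives $\gamma\ge\sigma/(1+\tau)=1/(1+2\cot^2\theta)$. Likewise, the first alternative in (2.8) gives $\gamma\ge1/(1+2\tan^2\theta)$. If both second alternatives hold, adding them with weights $\tau$ and $\sigma$ gives $\gamma\ge\tau^2+\sigma^2\ge1/2$. As $\kappa(\theta)\ge3$, we have $\gamma\ge1/\kappa(\theta)$ in all cases.

For equality we may assume $\theta\le\pi/4$, by (2.3). Put $\gamma_0=1/\kappa(\theta)=\sigma/(1+\tau)$, take a unit vector $\eta\in\mathbb R^{n-1}$, and let
$$z=\Big(\sqrt{\tfrac{1+\gamma_0}2},\ \sqrt{\tfrac{1-\gamma_0}2}\,\eta\Big),\qquad w=\Big(-\sqrt{\tfrac{1+\gamma_0}2},\ \sqrt{\tfrac{1-\gamma_0}2}\,\eta\Big).$$
Then $c=-\gamma_0$ and $H=\operatorname{diag}(-(1+\gamma_0),(1-\gamma_0)\eta\eta^{\mathrm T})$. Therefore
$$w^{\mathrm T}V(\xi,1)z=c-v^{\mathrm T}Hv\le-\gamma_0+(1+\gamma_0)\sigma=\gamma_0,$$
$$w^{\mathrm T}V(\xi,-1)z=u^{\mathrm T}Hu-c\le\sigma-\tau\le0 .$$
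Since $V(\xi,s)$ is affine in $s$, (2.5) follows.

Finally, the compact convex set $\mathcal S_\theta x$ has support function at least $\|x\|/\kappa(\theta)$ in every unit direction. It therefore contains the ball of that radius about the origin. □

The following lemma is what makes Theorem 3.2 independent of the dimension. Deriving bounds on the coefficients of a logarithm from the absence of zeros is a familiar device for partition functions; see [1].

**Lemma 2.4.** *Let $m\ge2$, and let $F(t,\xi)$ be a polynomial in $t\in\mathbb C$ and $\xi\in\mathbb R^m$ of degree at most two in $\xi$. Suppose that $F(0,\xi)=1$ and $F(t,\xi)\ne0$ for $|t|<1$ and $\|\xi\|=1$. Write $\log F(t,\xi)=\sum_{k\ge1}a_k(\xi)t^k$. Then $|a_k(\xi)-a_k(\xi')|\le8$ for all $k$ and all unit vectors $\xi,\xi'$.*

**Proof.** The logarithm equals $\int_0^t\partial_tF/F$, so it is continuous in $(t,\xi)$. Fix $t$ and a great circle $\xi(\varphi)$ through $\xi$ and $\xi'$. Put $\psi(\varphi)=\operatorname{Im}\log F(t,\xi(\varphi))$.

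Suppose that $\max\psi-\min\psi>2\pi$. Then, for some $\beta$, each of the values $\beta,\beta+\pi,\beta+2\pi$ is taken at least twice on the circle. The trigonometric polynomial $\operatorname{Im}(\mathrm e^{-\mathrm i\beta}F(t,\xi(\varphi)))$ has degree at most two and at least six zeros, so it vanishes identically. Then $\psi$ takes values in $\beta+\pi\mathbb Z$ and is constant, a contradiction.

Hence $g(t)=\log F(t,\xi)-\log F(t,\xi')$ satisfies $|\operatorname{Im}g|\le2\pi$ in the unit disc. For $0<\varrho<1$ and a suitable phase $\beta$, its $k$th coefficient satisfies
$$|g_k|\varrho^k=\frac1\pi\int_0^{2\pi}\operatorname{Im}g(\varrho \mathrm e^{\mathrm i\varphi})\cos(k\varphi+\beta)\,d\varphi\le\frac1\pi\cdot2\pi\cdot4=8 .$$
Letting $\varrho\to1$ proves the lemma. □

## 3. Necessary conditions for generalized SOR-like iteration methods

**Method 3.1.** [10] Let $A=M-N$ with $M$ nonsingular, and let $\omega>0$. From $(x^{(0)},y^{(0)})\in\mathbb R^{2n}$, compute
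$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}(Nx^{(k)}-y^{(k)}+b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega B|x^{(k+1)}|.\end{cases}$$

The fixed points are the pairs $(x^*,y^*)$ in which $x^*$ solves (1.1) and $y^*=B|x^*|$. Write
$$\delta_k=(\delta_k^x,\delta_k^y)=(x^{(k)}-x^*,\ y^{(k)}-y^*).$$
We use two notions.

- The method is **contractive** if there are a norm $|||\cdot|||$ on $\mathbb R^{2n}$ and a number $q<1$ such that $|||\delta_{k+1}|||\le q\,|||\delta_k|||$ for every $b$, every solution and every initial pair. The norm may depend on $A,B,M,\omega$ and $\mathcal L$.
- The method is **stable** if, for every $b$, every fixed point is Lyapunov stable. That is, the iterates stay in any prescribed neighborhood of it when they start close enough.

The proofs in [10] establish contractivity in the Euclidean norm or a weighted Euclidean norm. Stability follows from contractivity, and more generally from any local estimate $\|\delta_k\|\le K\|\delta_0\|$.

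Put $X=(1-\omega)I+\omega M^{-1}N$ and
$$T(S)=\begin{pmatrix}I&0\\ \omega BS&I\end{pmatrix}\begin{pmatrix}X&-\omega M^{-1}\\0&(1-\omega)I\end{pmatrix}. \tag{3.1}$$
Every vector $x^*$ solves (1.1) for some $b$. If $|\cdot|$ is smooth near $x^*$ with Jacobian $V$, then $T(V)$ is the Jacobian of the iteration at $(x^*,y^*)$.

**Theorem 3.1.** *Let $n_i\ge3$ for all $i$, and suppose that Method 3.1 is contractive for some splitting and some $\omega$. Then $A$ is nonsingular, and for every nonzero $y=(y_1,\dots,y_r)\in\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_r}$ there is an index $i$ with*
$$\|(A^{-1}By)_i\|<\kappa(\theta_i)\|y_i\|. \tag{3.2}$$
*In particular, $\|A^{-1}B\|<\kappa(\theta)$ for a single cone $\mathcal L_\theta^n$ with $n\ge3$.*

**Proof.** Differentiation at smooth fixed points gives $|||T(V)|||\le q$ in the induced norm, and by continuity this holds for all $V\in\mathcal V$. Since $T$ is affine, $|||T(S)|||\le q$ for all $S\in\mathcal S$.

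If $(A+BS)x=0$, then $T(S)$ fixes $(x,BSx)$, so $x=0$. Thus $A+BS$ is nonsingular for all $S\in\mathcal S$. As $0\in\mathcal S$, the matrix $A$ is nonsingular.

Suppose that (3.2) fails for all $i$, and let $x=-A^{-1}By$. Proposition 2.1 gives $S_i\in\mathcal S_{\theta_i}$ with $S_ix_i=y_i$. For $S=\operatorname{diag}(S_1,\dots,S_r)$ we get $(A+BS)x=0$. Hence $x=0$ and $y=Sx=0$, a contradiction. □

Let $C_{ij}$ be the blocks of $A^{-1}B$. The condition $\rho\big((\|C_{ij}\|)\big)<1$ makes $x\mapsto A^{-1}(b-B|x|)$ a contraction in a weighted block maximum norm. It also has a converse that does not involve the dimensions $n_i$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, the $r\times r$ matrix $R=(\|C_{ij}\|/\kappa(\theta_i))$ satisfies $\rho(R)<(3+2\sqrt2)\,r$.*

**Proof.** We may assume $\rho(R)>0$. Let $\mu$ be the largest geometric mean of the entries of $R$ along a simple cycle. Closed walks decompose into simple cycles, so $\operatorname{tr}R^k\le(r\mu)^k$ for all $k$. Hence $\rho(R)\le r\mu$.

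Along a maximizing cycle, each index occurs once as a row and once as a column. We can therefore choose unit vectors $p_i,q_i\in\mathbb R^{n_i}$ with $p_i^{\mathrm T}C_{ij}q_j=\|C_{ij}\|$ on that cycle. Apply Lemma 2.2 to $G=(p_i^{\mathrm T}C_{ij}q_j/\kappa(\theta_i))$. It gives a nonzero $t\in\mathbb R^r$ and a number $\lambda\ge\mu/(3+2\sqrt2)$ such that $|(Gt)_i|=\lambda|t_i|$ for all $i$.

The vector $y=(t_1q_1,\dots,t_rq_r)$ satisfies $\|(A^{-1}By)_i\|\ge\lambda\kappa(\theta_i)\|y_i\|$ for all $i$. By (3.2), $\lambda<1$. □

We turn to stability. It controls only the spectral radii of the matrices $T(V)$, and such bounds do not pass to convex combinations. The following proposition replaces the convexity argument.

**Proposition 3.1.** *Let $n\ge3$ and $E,Y,Z\in\mathbb R^{n\times n}$, with $\|Y\|,\|Z\|\le1$. Suppose that*
$$\Delta_V(t):=\det\big(I-t(Y+EV)+t^2Z\big)\ne0$$
*for all complex $t$ with $|t|<1$ and all $V\in\mathcal V_\theta$. Then $\|E\|\le600/\sin2\theta$.*

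**Proof.** By (2.3), replacing $E$ by $-E$ if necessary, we may assume $\theta\le\pi/4$. Then $\tau\ge1/2$. We may also assume $L:=\|E\|\ge1$. Write
$$E=\begin{pmatrix}c&f^{\mathrm T}\\ g&D\end{pmatrix},\qquad D=D_s+D_a,\qquad d(\xi)=\xi^{\mathrm T}D\xi,$$
with $D_s$ symmetric and $D_a$ skew-symmetric.

We have $\Delta_V(t)=\prod_{j=1}^{2n}(1-\lambda_jt)$ with $|\lambda_j|\le1$. Thus $\log\Delta_V(t)=-\sum_kp_k(V)t^k/k$, where $p_k(V)=\sum_j\lambda_j^k$. Expanding the determinant gives
$$p_1(V)=\operatorname{tr}(Y+EV),\qquad p_2(V)=\operatorname{tr}[(Y+EV)^2]-2\operatorname{tr}Z,\qquad |p_k(V)|\le2n. \tag{3.3}$$

Fix $s$, and let $\Omega=I-t(Y+sE)+t^2Z$. For all but finitely many $t$, (2.2) gives
$$\Delta_{V(\xi,s)}(t)=\det\Omega\cdot\det\big(I_2-t(\Gamma-sI_2)Q^{\mathrm T}\Omega^{-1}EQ\big).$$
The entries and the determinant of $Q^{\mathrm T}\Omega^{-1}EQ$ have degree at most two in $\xi$. So $\Delta_{V(\xi,s)}(t)$ has degree at most two in $\xi$, and Lemma 2.4 yields
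$$\operatorname{osc}p_1(V(\xi,s))\le8,\qquad\operatorname{osc}p_2(V(\xi,s))\le16. \tag{3.4}$$
For $s\in\{0,1\}$, we have $\operatorname{osc}\operatorname{tr}(YEV(\xi,s))\le4L$. Therefore
$$\operatorname{osc}\operatorname{tr}[(EV(\xi,s))^2]\le16+8L\le24L,\qquad s\in\{0,1\}. \tag{3.5}$$

*Step 1: bounds for $f+g$ and $D_s$.* We have $\operatorname{tr}(EV(\xi,1))=\operatorname{tr}E-2v^{\mathrm T}Ev$, so $\operatorname{osc}v^{\mathrm T}Ev\le4$. Here
$$v^{\mathrm T}Ev=\sigma c-\tfrac12\sin2\theta\,(f+g)^{\mathrm T}\xi+\tau d(\xi).$$
Taking the odd and even parts in $\xi$ gives
$$\|f+g\|\le4/\sin2\theta,\qquad\operatorname{osc}d\le8. \tag{3.6}$$
Moreover, $p_1(V(\xi,1))-p_1(V(\xi,-1))=2(\operatorname{tr}D-d(\xi))$, so $|\operatorname{tr}D-d(\xi)|\le2n$. Summing over an orthonormal basis of $\mathbb R^{n-1}$, we obtain
$$\frac{|\operatorname{tr}D|}{n-1}\le\frac{2n}{n-2}\le6 .$$
Since $\operatorname{tr}D/(n-1)$ is an average of values of $d$, (3.6) gives $\|D_s\|\le14$.

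*Step 2: bounds for $f$ and $g$.* For $V=V(\xi,0)$, the nonzero eigenvalues of $EV$ are those of the $2\times2$ matrix $\Gamma Q^{\mathrm T}EQ$. As $\det\Gamma=-1$,
$$\operatorname{tr}[(EV)^2]=[\operatorname{tr}(EV)]^2+2c\,d(\xi)-2(f^{\mathrm T}\xi)(g^{\mathrm T}\xi).$$
By (3.4) and $|\operatorname{tr}(EV)|\le2L$, the first term on the right has oscillation at most $32L$. By (3.6), the second has oscillation at most $16L$. The third is a quadratic form whose oscillation equals $2\|f\|\|g\|$, because $n-1\ge2$. Hence (3.5) gives
$$\|f\|\|g\|\le36L,\qquad\max\{\|f\|,\|g\|\}\le\|f+g\|+\min\{\|f\|,\|g\|\}\le\frac4{\sin2\theta}+6\sqrt L. \tag{3.7}$$
Consequently, $E'=E-\operatorname{diag}(c,D_a)$ satisfies
$$\|E'\|\le\beta:=14+\frac4{\sin2\theta}+6\sqrt L. \tag{3.8}$$

*Step 3: a bound for $D_a$.* For $V=V(\xi,1)$,
$$\operatorname{tr}[(EV)^2]=\operatorname{tr}E^2-4v^{\mathrm T}E^2v+4(v^{\mathrm T}Ev)^2 .$$
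Since $\operatorname{osc}[(v^{\mathrm T}Ev)^2]\le8L$, (3.5) gives $\operatorname{osc}v^{\mathrm T}E^2v\le14L$. The even part of $v^{\mathrm T}E^2v$ is a constant plus $\tau\,\xi^{\mathrm T}(gf^{\mathrm T}+D^2)\xi$. With (3.7), this gives
$$\operatorname{osc}\xi^{\mathrm T}D^2\xi\le28L+36L=64L .$$
Next, (3.3) with $V=I$ gives $\operatorname{tr}E^2\ge-5n-2nL\ge-7nL$. Therefore
$$\frac{\operatorname{tr}D^2}{n-1}=\frac{\operatorname{tr}E^2-c^2-2f^{\mathrm T}g}{n-1}\ge-47L-\frac{c^2}2 .$$
It follows that, for every unit $\xi$,
$$\|D_s\xi\|^2-\|D_a\xi\|^2=\xi^{\mathrm T}D^2\xi\ge-111L-c^2/2 .$$
As $\|D_s\|^2\le14L$, we conclude that
$$\|D_a\|^2\le125L+c^2/2,\qquad\text{so}\qquad\|D_a\|\le\max\{16\sqrt L,\ |c|\}. \tag{3.9}$$

*Step 4: a bound for $c$.* Suppose that $|c|>2\beta+4$, and take $t=2/c\in(-1,1)$. Then
$$I-t(Y+E)+t^2Z=\operatorname{diag}(-1,\ I-tD_a)-t(E'+Y-tZ).$$
The first matrix on the right has negative determinant, and all its singular values are at least $1$. The second has norm at most $|t|(\beta+2)<1$. Hence $\Delta_I(t)<0$. This is impossible, since $\Delta_I(0)=1$ and $\Delta_I$ has no zero in $(-1,1)$. Thus $|c|\le2\beta+4$.

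Combining this with (3.8) and (3.9), we get
$$L\le\beta+\max\{2\beta+4,\ 16\sqrt L\}\le22\sqrt L+\frac{58}{\sin2\theta}.$$
Since $22\sqrt L\le L/2+242$, it follows that $L\le484+116/\sin2\theta\le600/\sin2\theta$. □

**Theorem 3.2.** *Let $\mathcal L=\mathcal L^n_\theta$ with $n\ge3$. If Method 3.1 is stable, then*
$$\omega^2\|M^{-1}B\|\le\frac{600\,\chi}{\sin2\theta},\qquad\chi=\max\{1,\ 2|1-\omega|+\omega\|M^{-1}N\|\}. \tag{3.10}$$
*In particular, for $M=A$ and $\omega=1$, stability implies $\|A^{-1}B\|\le600/\sin2\theta$.*

**Proof.** By Lemma 2.3 and continuity, $\rho(T(V))\le1$ for all $V\in\mathcal V_\theta$. From (3.1),
$$\det(I-tT(V))=\det\big((1-(1-\omega)t)(I-tX)+t\omega^2M^{-1}BV\big).$$
After replacing $t$ by $t/\chi$, this is the polynomial $\Delta_V(t)$ of Proposition 3.1 with
$$Y=\frac{X+(1-\omega)I}{\chi},\qquad Z=\frac{(1-\omega)X}{\chi^2},\qquad E=-\frac{\omega^2M^{-1}B}{\chi}.$$
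It has no zero in the open unit disc, and $\|Y\|,\|Z\|\le1$. The proposition gives (3.10). □

**Corollary 3.2.** *For $n\ge3$ and every $C\in\mathbb R^{n\times n}$,*
$$\frac{\sin2\theta}{600}\,\|C\|\le\max_{V\in\mathcal V_\theta}\rho(CV)\le\|C\|.$$

**Proof.** The upper bound follows from $\|V\|\le1$. For the lower bound, apply Proposition 3.1 with $Y=Z=0$ and $E=C/\varrho$, where $\varrho$ is any number larger than the maximum. □

Thus the worst linearized convergence factor of the Picard iteration ($M=A$, $\omega=1$) is comparable to $\|A^{-1}B\|$ in every dimension $n\ge3$, however nonnormal $A^{-1}B$ may be.

**Remark 3.1.** Suppose that $\omega\ne1$ and $X$ is nonsingular; the latter is then automatic for $M=A$. In this case (3.10) also holds if, for every $b$, every fixed point merely attracts a set of initial pairs of positive measure.

The argument is that of [9]. By the factorization underlying (3.1), the iteration map is a bi-Lipschitz bijection. If $\rho(T(V))>1$ at a smooth fixed point, every orbit converging to it eventually lies in a local center-stable manifold of positive codimension [15, Theorem III.7]. The initial points of these orbits form a null set. Hence $\rho(T(V))\le1$ on $\mathcal V_\theta$, which is all that the proof of Theorem 3.2 uses.

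## 4. Examples

In this section, we test the sharpness of the above results on exact examples. The first two rest on one lemma.

**Lemma 4.1.** *Let $A=I$ and $B=-Lzw^{\mathrm T}$, where $L>0$ and $z,w$ are unit vectors. Suppose that $0<h\le1$ and*
$$q_1:=\max_{V\in\mathcal V}|1-h+hLw^{\mathrm T}Vz|<1 .$$
*Then Method 3.1 with $M=h^{-1}I$ and $\omega=1$ is contractive.*

**Proof.** Put $a_k=(1-h)\delta_k^x-h\delta_k^y$. By (2.4), for some $S\in\mathcal S$,
$$\delta_{k+1}=(a_k,\ BSa_k),\qquad a_{k+1}=(1-h)a_k+hL(w^{\mathrm T}Sa_k)z .$$
For $a=\alpha z+a'$ with $a'\perp z$, define the norm $\|a\|_*=|\alpha|+(L+1)\|a'\|$. Then
$$\|a_{k+1}\|_*\le q_1|\alpha_k|+(L+1-h)\|a_k'\|\le q_2\|a_k\|_*,\qquad q_2=\max\Big\{q_1,\ 1-\frac h{L+1}\Big\}<1 .$$
Also, $\|\delta_{k+1}\|\le(1+L)\|a_k\|_*$. In the norm $|||\delta_k|||=\|a_k\|_*+\varepsilon\|\delta_k\|$, the error is therefore reduced by the factor $q_2+\varepsilon(1+L)$. This is less than $1$ for small $\varepsilon>0$. □

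**Theorem 4.1.** *Let $n\ge3$ and $0<\theta<\pi/2$.*

(a) *For every $0<L<\kappa(\theta)$, there is a CCAVE over $\mathcal L_\theta^n$ with $\|A^{-1}B\|=L$ for which Method 3.1 is contractive with $\omega=1$ and $M$ a multiple of $A$.*

(b) *For every $0<L<1/\sin2\theta$, the same holds with $\omega=1$ and $M=A$.*

**Proof.** For (a), let $z,w$ attain the minimum in (2.5), and take $h=1/(1+L)$. Then
$$0\le1-h+hLw^{\mathrm T}Vz\le1-h\big(1-L/\kappa(\theta)\big)<1 .$$
For (b), take $z=e$, a unit vector $w\perp e$ and $h=1$. By (2.2), $|w^{\mathrm T}Vz|\le\sin2\theta$. In both cases Lemma 4.1 applies. □

Placing the vectors of part (a) in one block shows that none of the constants $\kappa(\theta_i)$ in (3.2) can be lowered. Part (b) shows that the order $1/\sin2\theta$ in (3.10) cannot be improved.

The last example separates convergence from contractivity.

**Theorem 4.2.** *Let $\mathcal L=\mathcal L_\theta^n$ with $n\ge3$, and let $W$ be any real skew-symmetric matrix of order $n-1$. Put*
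$$A=I,\qquad B=-\operatorname{diag}(\cos2\theta,\ W),\qquad M=\operatorname{diag}(1,\ h^{-1}I),\qquad\omega=1 .$$
*Then (1.1) has a unique solution for every $b$. For every sufficiently small $h>0$, there are $K$ and $q<1$ such that $\|\delta_k\|\le Kq^k\|\delta_0\|$ for all $b$ and all initial pairs. If $\|W\|\ge\kappa(\theta)$, however, no splitting and no parameter make Method 3.1 contractive.*

**Proof.** The last assertion follows from Theorem 3.1. For the others, write $|x|=(|x|_1,|x|_2)\in\mathbb R\times\mathbb R^{n-1}$, and put
$$L=\|W\|,\qquad\nu(x)=\frac{x_1-\cos2\theta\,|x|_1}{\sin2\theta}.$$
Let $\Pi(\nu,z)$ be $\operatorname{sgn}\nu$ times the projection of $z$ onto the ball of radius $|\nu|$ about $0$. This function is $1$-Lipschitz in $\nu$.

On the cone, $\nu(x)=x_1\tan\theta\ge\|x_2\|$. On the polar cone, $\nu(x)=x_1\cot\theta\le-\|x_2\|$. Elsewhere $\nu(x)=s\|x_2\|$, by (2.1). In all three regions,
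$$|x|_2=\Pi(\nu(x),x_2). \tag{4.1}$$

Let $\nu^*=b_1/\sin2\theta$, let $P$ be the projection onto the ball of radius $|\nu^*|$, and put
$$G(z)=z-(\operatorname{sgn}\nu^*)WP(z)-b_2 .$$
Since $P$ is bounded, Brouwer's theorem gives a zero $z^*$ of $G$. The map $x_1\mapsto\cos2\theta\,|(x_1,z^*)|_1+b_1$ is a contraction; let $x_1^*$ be its fixed point. By (4.1), $x^*=(x_1^*,z^*)$ solves (1.1).

We use a Lyapunov function of the classical Lur'e type (see [7]). We have $P=\nabla\phi$ for a convex function $\phi$. Define
$$\Psi(z)=\tfrac12\|z-z^*\|^2+\tfrac12L^2\big[\phi(z)-\phi(z^*)-P(z^*)^{\mathrm T}(z-z^*)\big].$$
Its gradient has Lipschitz constant $1+L^2/2$, and $\Psi(z)$ is comparable to $\|z-z^*\|^2$. With $\zeta=z-z^*$ and $p=P(z)-P(z^*)$, the projection property gives $p^{\mathrm T}\zeta\ge\|p\|^2$. Since $p^{\mathrm T}Wp=0$,
$$\nabla\Psi(z)^{\mathrm T}G(z)\ge\|\zeta\|^2-L\|\zeta\|\|p\|+\tfrac12L^2\|p\|^2\ge\tfrac12\|\zeta\|^2. \tag{4.2}$$

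For $k\ge1$, we have $y^{(k)}=B|x^{(k)}|$. Writing $z_k=x_2^{(k)}$, the method becomes
$$x_1^{(k+1)}=\cos2\theta\,|x^{(k)}|_1+b_1,\qquad z_{k+1}=z_k-h\big(z_k-W|x^{(k)}|_2-b_2\big).$$
Put
$$a_k=\|z_k-z^*\|,\qquad d_k=|x_1^{(k+1)}-x_1^{(k)}|=\sin2\theta\,|\nu(x^{(k)})-\nu^*| .$$
Below, $h\le1$ and the implied constants depend only on $L$ and $\theta$.

By (4.1), $z_{k+1}=z_k-hG(z_k)+O(hd_k)$, and $\|G(z_k)\|\le(1+L)a_k$. Hence (4.2) gives
$$\Psi(z_{k+1})\le\Psi(z_k)-\tfrac h2a_k^2+O(h)a_kd_k+O(h^2)(a_k^2+d_k^2).$$
By (2.4),
$$d_{k+1}\le|\cos2\theta|\,\|x^{(k+1)}-x^{(k)}\|\le|\cos2\theta|\,d_k+O(h)(a_k+d_k).$$
Square this inequality and add it to the previous one. Using $O(h)a_kd_k\le\frac12\sin^2(2\theta)\,d_k^2+O(h^2)a_k^2$, we find that $\Lambda_k=\Psi(z_k)+d_k^2$ satisfies
$$\Lambda_{k+1}\le\Lambda_k-\big(\tfrac h2-O(h^2)\big)a_k^2-\big(\tfrac12\sin^22\theta-O(h)\big)d_k^2 .$$
For small $h$, this gives $\Lambda_{k+1}\le q^2\Lambda_k$ with $q<1$ independent of $b$.

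Finally, $\Lambda_k$ is comparable to $\|\delta_k^x\|^2$, because
$$d_k\le2\|\delta_k^x\|,\qquad(1-|\cos2\theta|)\,|x_1^{(k)}-x_1^*|\le d_k+a_k .$$
Together with $\|\delta_1^x\|\le2\|\delta_0\|$ and $\|\delta_k^y\|\le\|B\|\|\delta_k^x\|$ for $k\ge1$, this proves the estimate. Since every orbit converges to $(x^*,y^*)$, the solution is unique. □

## 5. Concluding remarks

Over one circular cone of dimension at least three, no choice of splitting, parameter or norm can make the generalized SOR-like iteration contractive once $\|A^{-1}B\|\ge\kappa(\theta)$, and this threshold is exact. It equals $3$ at $\theta=\pi/4$, $7$ at $\theta=\pi/6$, and $7+4\sqrt2$ at $\theta=\pi/8$. Any improvement of the conditions in [10] that goes beyond this threshold needs a different kind of argument, such as the one in Theorem 4.2. Even then, a stable iteration must satisfy (3.10).

For products of cones, (3.2) is a condition of structured singular value type in the sense of [8]. We have proved Theorem 3.2 only for a single cone. Its extension to products, the best constant in Corollary 3.2, and the question of whether the factor $\chi$ is needed remain open.
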